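# Iteration Bounds for Exact Line Searches along Conforming Directions in Discrete Polynomial $L_1$–Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the iterations needed to fit a polynomial of degree $n-1$ to $m$ equispaced data in the $L_1$ norm, when the pattern search directions of Bogani, Gasparo and Papini are used with exact line searches, starting from an interpolant. We fix $n\ge2$ and assume that the $n$th divided differences of the data have one strict sign, as in their reported tests. From almost every start near the solution, every rule for choosing the directions needs at least $(n-1-o(1))\log_2\log m$ iterations. Choosing the best trial point attains this bound. From arbitrary interpolants the scaling of the directions matters: with unit directions this choice needs $O(\log\log m)$ iterations, whereas with the original scaling and $n=3$ it can need $\Omega(\log m/\log\log m)$.

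**Keywords** Pattern search methods · Linear $L_1$–estimation · Exact line search · Lower bounds

## 1 Introduction

A pattern search method compares the objective value at the current iterate with the values at finitely many trial points [1]. In the presence of linear constraints, or of kinks along known hyperplanes, the search directions are made to conform to these hyperplanes [2–4]. Bogani, Gasparo and Papini [3] developed this idea for the problem

$$\min_{x\in\mathbb R^n} f(x):=\|A^Tx-b\|_1,\qquad A\in\mathbb R^{n\times m},\quad b\in\mathbb R^m. \tag{1}$$

They showed that, away from the minimizers, some generator of the cones cut out by the active hyperplanes is a descent direction. From this they obtained a convergence theorem, without an iteration estimate.

Their implementation selects the best trial point and then performs an approximate line search in its direction. They tested it by approximating $\exp(-t)$ and $\sin t$ with polynomials on a uniform mesh of $m$ points. The reported iteration counts hardly depend on $m$, and neither do those of the Barrodale–Roberts algorithm [5]. One may therefore hope that exact line searches and a good choice of directions give a count independent of $m$ on such problems.

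We show that they do not. We consider all data whose $n$th divided differences have one strict sign, with $n\ge2$ fixed. The method starts at an interpolant and minimizes $f$ exactly along the directions of [3], as in the classical descent algorithms [5–7]. We prove three results.

- From almost every start near the solution, **every** sequence of choices takes at least $(n-1)\log_2\log m-O(\log\log\log m)$ iterations (Theorem 4.1). This includes choices made with full knowledge of the solution.
- Near the solution, choosing the best trial point takes at most $(n-1)\log_2\log m+O(1)$ iterations, so the constant $n-1$ is sharp. If the directions have unit length, this choice takes $O(\log\log m)$ iterations from every interpolant (Theorem 4.2).
- With the scaling of [3] the last assertion fails: for $n=3$, some starts require $\Omega(\log m/\log\log m)$ iterations (Theorem 5.1).

We know of no earlier bounds of this kind for (1). Related methods have upper bounds on general data that are polynomial in $m$ for fixed $n$ [8, 9]. Lower bounds for the simplex method, such as [10], concern growing dimension, specially built instances and particular families of rules. The closest antecedent of our local upper bound is Powell's proof of multistep quadratic convergence for the one-point exchange algorithm in minimax approximation [11, Chap. 9]. The local smoothness of continuous $L_1$–approximation, which we also exploit, underlies the Newton methods in [12, 13].

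The lower bound requires a different argument, since a clever rule might produce cancellations among the errors. We show that, in the continuous limit, each iteration is a map of local degree two in $n-1$ variables. Hence the error after $k$ iterations vanishes to order $O(2^{k/(n-1)})$ at most, whatever cancellations occur. Bounding an order of convergence by a degree is a classical idea for scalar iterations [14]. To pass from the order to the size of the error, we use Liouville's norm argument and an estimate of Cartan type [15].

Section 2 describes the method in terms of interpolation nodes, and Sect. 3 studies the resulting maps. The bounds are proved in Sect. 4 and the slow example is built in Sect. 5. Section 6 lists some open points.

In what follows, $\|\cdot\|$ is the maximum norm, $B(z,\rho)$ is the corresponding closed real ball, $Df(x,d)$ is the right directional derivative, and $\operatorname{sign}0=0$. Unless otherwise stated, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $n$ and on the polynomial basis. The number $m$ is always sufficiently large.

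## 2 Background

After an affine change of variable, the mesh $T$ consists of $m$ equispaced points of $[-1,1]$, with spacing $h=2/(m-1)$. We identify $x\in\mathbb R^n$ with a polynomial $p_x$ of degree less than $n$ through a fixed basis. Given $g:T\to\mathbb R$, problem (1) has objective $f(x)=\sum_{t\in T}|g(t)-p_x(t)|$.

**Assumption 2.1** The divided differences of $g$ at $n+1$ distinct mesh points are all positive or all negative.

This holds for a smooth function whose $n$th derivative has no zero inside the interval, hence for all problems in Tables 1 and 2 of [3]. Replacing $g$ by $-g$ if necessary, we take the sign to be positive.

For $z\in[-1,1]^n$, let

$$\omega_z(t):=\prod_{j=1}^n(t-z_j),\qquad \omega_{z,i}(t):=\prod_{j\ne i}(t-z_j).$$

A *vertex* is a point $x$ such that $p_x$ interpolates $g$ at $n$ distinct mesh points $z_1,\dots,z_n$, called its nodes. We denote the vertex also by $z$. At the other mesh points,

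$$g(t)-p_x(t)=g[z_1,\dots,z_n,t]\,\omega_z(t). \tag{2}$$

Thus exactly $n$ residuals vanish. The search directions of [3, Remark 3.1] are then $\pm\ell_1,\dots,\pm\ell_n$, where $\ell_i=\omega_{z,i}/\omega_{z,i}(z_i)$ are the Lagrange polynomials. By [3, Theorem 3.1], a vertex is a minimizer if none of them is a descent direction.

**Algorithm 2.1** Data: a vertex $x^0$. For $k=0,1,\dots$:

- Step 1. If $Df(x^k,\pm\ell_i)\ge0$ for all $i$, stop.
- Step 2. Choose $d\in\{\pm\ell_1,\dots,\pm\ell_n\}$ with $Df(x^k,d)<0$.
- Step 3. Let $x^{k+1}$ be a vertex minimizing $f$ on the line $x^k+\mathbb Rd$.

Since $f$ strictly decreases, no vertex is repeated. If $d=\pm\ell_i$, we say that the iteration *releases* $i$. Two rules for Step 2 are of special interest:

- Rule P minimizes $Df(x^k,d)$.
- Rule U minimizes $Df(x^k,d)/\|d\|_2$.

For small steplengths, Rule P selects the best trial point, as in [3, Sect. 5]. Rule U does so after scaling the directions to unit length. All ties may be broken arbitrarily.

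Define

$$\Phi(z):=\int_{-1}^1|\omega_z|\,dt,\qquad G_i(z):=\int_{-1}^1\operatorname{sign}(\omega_z)\,\omega_{z,i}\,dt=\int_{-1}^1\operatorname{sign}(t-z_i)\,|\omega_{z,i}|\,dt .$$

Then $\partial_i\Phi=-G_i$, and $G_i$ is strictly decreasing in $z_i$. Let $\Phi^h$ and $G_i^h$ be obtained by replacing the integrals with $h\sum_{t\in T}$. The integrands are uniformly bounded and have uniformly bounded variation, so

$$\Phi^h=\Phi+O(h),\qquad G_i^h=G_i+O(h). \tag{3}$$

**Proposition 2.1** *Let Assumption 2.1 hold and let $x$ be a vertex with nodes $z$.*

(i) *The smaller of the numbers $h\,Df(x,\pm\omega_{z,i})$ is $h|\omega_{z,i}(z_i)|-|G_i^h(z)|$.*

(ii) *An iteration releasing $i$ changes only the node $z_i$. Its possible outcomes are the vertices $z'$ on the search line with $|G_i^h(z')|\le h|\omega_{z,i}(z_i')|$. They satisfy $\Phi^h(z')\le\Phi^h(z)$.*

*Proof* By (2), $Df(x,\pm\omega_{z,i})=|\omega_{z,i}(z_i)|\mp\sum_{t\in T}\operatorname{sign}(\omega_z(t))\,\omega_{z,i}(t)$, which gives (i). Along the search line the other $n-1$ interpolation conditions persist, and the breakpoints of $f$ are vertices. By convexity and (i), such a vertex is a minimizer on the line exactly when the stated inequality holds. This condition does not involve $g$. For $g(t)=t^n$ we have $hf=\Phi^h$ at every vertex, which proves the last assertion. □

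In particular, consecutive iterations release different indices, and $G:=(G_1,\dots,G_n)$ is $O(h)$ at the last iterate. Moreover, an iteration from $z$ to $z'$ releasing $i$ satisfies

$$G_i(z')=O(h),\qquad G_i(z)-G_i(z')=2\int_{z_i}^{z_i'}|\omega_{z,i}|\,dt. \tag{4}$$

Finally, let $\xi_j:=-\cos(j\pi/(n+1))$ for $j=1,\dots,n$. It is classical that $\operatorname{sign}\omega_\xi$ is orthogonal on $[-1,1]$ to all polynomials of degree less than $n$ (see [11, Chap. 14]). Hence $G(\xi)=0$.

## 3 Exchange Maps

The map $G$ may also have zeros with repeated coordinates. Given a zero $\zeta$, we call an index $i$ *simple* if $\zeta_j\ne\zeta_i$ for all $j\ne i$, and *multiple* otherwise.

**Lemma 3.1** *Let $G(\zeta)=0$. There are numbers $\kappa_i>0$ such that, as $e\to0$,*

$$G_i(\zeta+e)=\begin{cases}-\kappa_ie_i+O(\|e\|^2),& i\text{ simple},\\[1mm] -\kappa_i\sum_{j\ne i:\ \zeta_j=\zeta_i}e_j+O(\|e\|^2),& i\text{ multiple}.\end{cases}$$

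*Consequently $\|G(\zeta+e)\|\ge c\|e\|$ for small $e$, and $G$ has finitely many zeros in $[-1,1]^n$.*

*Proof* Since $G_i(z)\ne0$ when $z_i=\pm1$, the point $\zeta$ lies in the open cube. Put $z=\zeta+e$ and write

$$G_i(z)=\int_{-1}^1\operatorname{sign}(\omega_\zeta)\,\omega_{z,i}\,dt+\int_{-1}^1(\operatorname{sign}\omega_z-\operatorname{sign}\omega_\zeta)\,\omega_{z,i}\,dt .$$

In the first integral we use

$$\omega_{z,i}=\omega_{\zeta,i}-\sum_{j\ne i}e_j\frac{\omega_\zeta}{(t-\zeta_i)(t-\zeta_j)}+O(\|e\|^2).$$

The term $\omega_{\zeta,i}$ contributes $G_i(\zeta)=0$. If $\zeta_j\ne\zeta_i$, the fraction equals $(\omega_{\zeta,i}-\omega_{\zeta,j})/(\zeta_i-\zeta_j)$ and also contributes zero. If $\zeta_j=\zeta_i$, the contribution is $-\kappa_ie_j$ with $\kappa_i=\int_{-1}^1|\omega_\zeta|(t-\zeta_i)^{-2}dt$.

The second integrand is supported within distance $\|e\|$ of the points $\zeta_j$. There $\omega_{z,i}=O(\|e\|)$, except near $\zeta_i$ when $i$ is simple. In that case we get the additional term

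$$-2\int_{\zeta_i}^{z_i}|\omega_{z,i}|\,dt=-\kappa_ie_i+O(\|e\|^2),\qquad \kappa_i=2|\omega_{\zeta,i}(\zeta_i)|.$$

This proves the expansion. A matrix of order at least two with zero diagonal and all other entries equal to one is nonsingular. Hence the linear part is nonsingular, and the zeros are isolated in a compact set. □

**Lemma 3.2** *Let Assumption 2.1 hold and $G(\zeta)=0$. There is $C_1$ such that the following holds for all small $\rho>0$ and all $m$ large in terms of $\rho$. Let an iteration releasing $i$ lead from $\zeta+e$ to $\zeta+e'$, with $\|e\|\le\rho$.*

(i) *If $\|e'\|\le\rho$ and $i$ is simple, then $|e_i'|\le C_1(\max_{j\ne i}|e_j|^2+h)$.*

(ii) *If $\|e'\|\le\rho$ and $i$ is multiple, then $|G_i(\zeta+e)|\le C_1(\max\{\|e\|,\|e'\|\}^2+h)$.*

(iii) *If $\zeta=\xi$, then $\|e'\|\le\rho$.*

*Proof* In case (i), Lemma 3.1 and (4) give $|e_i'|\le C(\|e'\|^2+h)$. For small $\rho$, the term $C|e_i'|^2$ can be absorbed in the left-hand side. In case (ii), both the integrand in (4) and the length of the interval are $O(\max\{\|e\|,\|e'\|\})$.

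For (iii), keep the other nodes fixed. At $z_i=\xi_i\pm\rho$ we have $G_i=\mp\kappa_i\rho+O(\rho^2)$. Since $G_i$ is decreasing in $z_i$ and is $O(h)$ at the new node, that node lies between $\xi_i-\rho$ and $\xi_i+\rho$. □

We now describe the continuous limit of an iteration near $\xi$. There the nodes are ordered, so with $z_0=-1$ and $z_{n+1}=1$,

$$G_i(z)=\sum_{l=0}^n(-1)^{n-l}\int_{z_l}^{z_{l+1}}\omega_{z,i}\,dt .$$

This is a polynomial in $z$ with rational coefficients. By Lemma 3.1,

$$G_i(\xi+e)=-\kappa_i\,(e_i-Q_i(e)), \tag{5}$$

where $Q_i$ has no terms of degree less than two and has coefficients in the number field $\mathbb K:=\mathbb Q(\xi_1,\dots,\xi_n)$.

The equation $e_i=Q_i(e)$ has a holomorphic solution $e_i=\varphi_i$ near zero. The function $\varphi_i$ depends on the other $n-1$ variables, vanishes to order at least two, and is real at real points. Let $S_i(e)$ be the vector $e$ with its $i$th coordinate replaced by $\varphi_i$.

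A *word* of length $k\ge1$ is a sequence $w=(i_1,\dots,i_k)$ of indices in which consecutive entries differ. We put $S_w:=S_{i_k}\circ\dots\circ S_{i_1}$. The next lemma is the key to the lower bound.

**Lemma 3.3** *For every word $w$ of length $k$, some component of $S_w$ has a nonzero Taylor coefficient of degree at most $n\,2^{k/(n-1)}$.*

*Proof* Let $j\ne i$. When $G_i$ is differentiated with respect to $z_j$, the boundary terms vanish because $\omega_{z,i}(z_j)=0$. Thus, near $\xi$,

$$\partial_jG_i=-\int_{-1}^1\operatorname{sign}(\omega_z)\frac{\omega_{z,i}-\omega_{z,j}}{z_i-z_j}\,dt=\frac{G_j-G_i}{z_i-z_j}.$$

It follows that $\partial_j^2G_i(\xi)=\kappa_j/(\xi_j-\xi_i)\ne0$. By (5), the coefficient of $e_j^2$ in $\varphi_i$ is nonzero.

Let $\pi_i$ delete the $i$th coordinate. Then $\pi_j\circ S_i=F_{ij}\circ\pi_i$, where $F_{ij}$ is the map in $n-1$ variables that replaces $e_j$ by $\varphi_i$ and keeps the remaining $n-2$ variables $\tilde e$.

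Let $\mathcal O$ be the ring of holomorphic germs at $0\in\mathbb C^{n-1}$, and let $y$ be a new variable. The germ $\varphi_i-y$ vanishes to order exactly two on the $e_j$-axis. By the Weierstrass division theorem [16, Chap. II], every $u\in\mathcal O$ is a multiple of $\varphi_i-y$ plus a remainder $u_0(\tilde e,y)+e_ju_1(\tilde e,y)$, with $u_0,u_1$ holomorphic. Setting $y=\varphi_i$ gives

$$u=u_0\circ F_{ij}+e_j\,(u_1\circ F_{ij}). \tag{6}$$

Now $\pi_{i_k}\circ S_w=F\circ\pi_{i_1}$, where $F:=F_{i_{k-1}i_k}\circ\dots\circ F_{i_1i_2}$. Applying (6) repeatedly, we find $2^{k-1}$ germs $\beta_l$ such that every $u\in\mathcal O$ has the form $\sum_l\beta_l\,(v_l\circ F)$ with $v_l\in\mathcal O$.

Let $I$ be the ideal generated by the components of $F$. Since $v_l\circ F\equiv v_l(0)$ modulo $I$, we get $\dim\mathcal O/I\le2^{k-1}$. In particular $F\ne0$.

Let $p$ be the lowest degree occurring in the components of $F$. The monomials of degree less than $p$ are linearly independent modulo $I$. Therefore

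$$\frac{p^{n-1}}{(n-1)!}\le\binom{p+n-2}{n-1}\le2^{k-1},$$

and the result follows. □

A nonzero coefficient could still be too small to matter. The arithmetic nature of $\xi$ excludes this.

**Lemma 3.4** *There are $r\in(0,1)$ and $C$, independent of $w$, such that every $S_w$ is holomorphic near the closed polydisc of radius $r$ and maps it into itself, and every nonzero Taylor coefficient of $S_w$ of degree $p$ has modulus at least $C^{-p}$.*

*Proof* Choose a positive integer $D$ such that all coefficients of the polynomials $DQ_i$ are algebraic integers. Consider the formal series $u$ over $\mathbb K$, without constant term, for which $u(De)/D$ has algebraic integer coefficients. This class is closed under composition and contains the coordinates and the $Q_i$. It also contains $\varphi_i$, because each coefficient eventually stabilizes under the iteration $e_i\leftarrow Q_i(e)$ started at $e_i=0$. Hence it contains the components of $S_w$. So $D^{p-1}a$ is an algebraic integer for every coefficient $a$ of $S_w$ of degree $p$.

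Let $\sigma$ run over the $\nu$ embeddings of $\mathbb K$ in $\mathbb C$, acting on coefficients. The series $\varphi_i^\sigma$ solves $e_i=Q_i^\sigma(e)$. By the implicit function theorem it converges near zero, and it vanishes to order at least two. Thus, for some $r\in(0,1)$, all the finitely many maps $S_i^\sigma$ are holomorphic near the closed polydisc of radius $r$ and map it into itself. The same then holds for every $S_w^\sigma$, and Cauchy's inequality gives $|\sigma(a)|\le r^{1-p}$.

If $a\ne0$, the norm of $D^{p-1}a$ is a nonzero integer. Hence

$$1\le\prod_\sigma|\sigma(D^{p-1}a)|\le|a|\,D^{\nu(p-1)}r^{-(\nu-1)(p-1)}.\qquad\square$$

The following is a standard estimate of Cartan type (cf. [15, Lecture 11]). We prove it in the form needed.

**Lemma 3.5** *Let $q\ge1$ and let $\psi$ be holomorphic near the closed unit disc, with $|\psi|\le1$ on the disc. Suppose that some Taylor coefficient of index at most $q$ has modulus at least $\exp(-q)$. Then, for $\lambda\ge1$, the set of real $s$ with $|s|\le1/10$ and $|\psi(s)|<\exp(-\lambda q)$ has measure at most $C_0\exp(-\lambda/20)$, where $C_0$ is absolute.*

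*Proof* By Cauchy's inequality, $|\psi(s_0)|\ge\exp(-4q)$ for some $s_0$ with $|s_0|=1/10$. Let $a_1,\dots,a_N$ be the zeros of $\psi$ in $|s|\le1/2$, with multiplicity, and write

$$\psi(s)=\psi_0(s)\prod_{l=1}^N\frac{s-a_l}{1-\bar a_ls}.$$

The maximum principle gives $|\psi_0|\le1$. Each fraction has modulus less than $2/3$ at $s_0$, so $N\le10q$.

The function $-\log|\psi_0|$ is nonnegative and harmonic in $|s|<1/2$, and is at most $4q$ at $s_0$. By Harnack's inequality it is at most $9q$ for $|s|\le1/10$. For such $s$, the arithmetic–geometric mean inequality gives

$$|\psi(s)|^{-1/(20q)}\le2\prod_{l}\Big(\frac2{|s-a_l|}\Big)^{1/(2N)}\le\frac2N\sum_l\Big(\frac2{|s-a_l|}\Big)^{1/2};$$

if $N=0$, the bound is $2$. The integral of this bound over $[-1/10,1/10]$ is at most an absolute constant. Markov's inequality concludes the proof. □

**Proposition 3.1** *For almost every $e\in B(0,r/10)$ there is $C(e)$ such that, for all $k\ge1$ and all words $w$ of length $k$,*

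$$\|S_w(e)\|\ge\exp\big(-C(e)\,k^n\,2^{k/(n-1)}\big). \tag{7}$$

*Proof* Fix $w$ and put $q:=C\,2^{k/(n-1)}$ with $C$ large. By Lemmas 3.3 and 3.4, some component $u(s)$ of $S_w(rs)$ is bounded by one on the unit polydisc and contains a monomial $s^\alpha$ of degree at most $q$ whose coefficient has modulus at least $\exp(-q)$.

Let $u_l(s_1,\dots,s_l)$ be the coefficient of $s_{l+1}^{\alpha_{l+1}}\cdots s_n^{\alpha_n}$ in $u$. Then $|u_0|\ge\exp(-q)$ and $u_n=u$, while $|u_l|\le1$ by Cauchy's inequality. Moreover, $u_{l-1}$ is the coefficient of $s_l^{\alpha_l}$ in $u_l$.

Let $\lambda:=20k\log(2n)$. Suppose that $|u_{l-1}|\ge\exp(-\lambda^{l-1}q)$ at a given point. Lemma 3.5, with $\lambda^{l-1}q$ in place of $q$, gives $|u_l|\ge\exp(-\lambda^lq)$ for all $s_l\in[-1/10,1/10]$ outside a set of measure at most $C_0(2n)^{-k}$. By Fubini's theorem, $|u|\ge\exp(-\lambda^nq)$ on $B(0,1/10)$ outside a set of measure at most $nC_0(2n)^{-k}$.

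There are at most $n^k$ words of length $k$. By the Borel–Cantelli lemma, for almost every $e$ the bound (7) holds for all sufficiently long words. For such $e$, no shorter word has $S_w(e)=0$, since all its extensions would then vanish at $e$. Enlarging $C(e)$ covers these finitely many words. □

## 4 Lower and Upper Bounds

**Theorem 4.1** *Let $n\ge2$ and let $\rho>0$ be sufficiently small. For almost every $\theta\in B(\xi,\rho)$ there is $C(\theta)$ with the following property. If $m$ is large in terms of $\theta$, Assumption 2.1 holds, and the initial nodes are mesh points nearest to $\theta_1,\dots,\theta_n$, then every run of Algorithm 2.1 takes at least*

$$(n-1)\log_2\log m-C(\theta)\log\log\log m$$

*iterations.*

*Proof* Let $e=\theta-\xi$ satisfy $0<\|e\|<\rho\le r/10$ and (7). By Lemma 3.2(iii), all iterates $\xi+e^l$ lie in $B(\xi,\rho)$. For small $\rho$, each $\varphi_i$ is Lipschitz with constant $1/2$ on $B(0,\rho)$, and $\partial_iG_i\le-c$ on $B(\xi,\rho)$. By (4), an iteration releasing $i$ therefore satisfies

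$$|e_i^{l+1}-\varphi_i(e^l)|\le Ch .$$

The indices released in the first $l$ iterations form a word $w_l$. Put $\varepsilon_l:=\|e^l-S_{w_l}(e)\|$, with $S_{w_0}$ the identity. Then $\varepsilon_0\le h$ and

$$\varepsilon_{l+1}\le\max\{\varepsilon_l,\ \varepsilon_l/2+Ch\}.$$

Hence $\varepsilon_l=O(h)$ uniformly in $l$.

Suppose that the run stops after $k$ iterations. Then $G(\xi+e^k)=O(h)$, so $e^k=O(h)$ by Lemma 3.1. Consequently $S_{w_k}(e)=O(h)$. For large $m$ this excludes $k=0$, and (7) gives

$$k^n\,2^{k/(n-1)}\ge c(\theta)\log m .$$

If $k\ge(n-1)\log_2\log m$, there is nothing to prove. Otherwise $\log k=O(\log\log\log m)$, and taking logarithms gives the result. □

*Remark 4.1* Some starts must be excluded. By Lemma 3.2, the ball $B(\xi,Lh)$ is invariant under all iterations if $L\ge2C_1$ is fixed and $m$ is large. It contains $O(1)$ vertices, so for $\theta=\xi$ every run takes $O(1)$ iterations. This also shows that the nodes of some minimizer are within $O(h)$ of $\xi$.

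We next show that the bound is attained.

**Theorem 4.2** *Let $n\ge2$ and let Assumption 2.1 hold.*

(i) *For sufficiently small $\rho>0$, Algorithm 2.1 with Rule P or Rule U takes at most $(n-1)\log_2\log m+O(1)$ iterations from every vertex in $B(\xi,\rho)$.*

(ii) *With Rule U, it takes $O(\log\log m)$ iterations from every vertex.*

*Proof* By Proposition 2.1, both rules maximize $(|G_i^h(z)|-h|\omega_{z,i}(z_i)|)/\mu_i$. For Rule U, $\mu_i=\|\omega_{z,i}\|_2$, which is bounded above and away from zero on $[-1,1]^n$. For Rule P, $\mu_i=|\omega_{z,i}(z_i)|$, which has the same property on the invariant ball $B(\xi,\rho)$. In both parts of the theorem, the released index therefore satisfies

$$|G_i(z)|\ge c\|G(z)\|-Ch. \tag{8}$$

Fix a large $L$ and a small $\rho$. Given a zero $\zeta$ of $G$, call a sequence of consecutive iterates $\zeta+e^k$ a *passage* if $E_k:=\|e^k\|$ satisfies $Lh<E_k\le\rho$ throughout. We number these iterates from zero. By (8) and Lemma 3.1, an iteration of the passage releasing $i$ has

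$$|G_i(\zeta+e^k)|\ge c_1E_k,\qquad\text{and}\qquad |e_i^k|\ge c_2E_k\ \text{ if } i \text{ is simple}. \tag{9}$$

The constants $c_1$ and $c_2\le1$, as well as $C_2$ and $C_3$ below, do not depend on $L$ and $\rho$ once $L$ is large and $\rho$ is small.

*Iterations releasing a multiple index.* Lemma 3.2(ii) and (9) give $E_k\le C_2E_{k+1}^2$. The coordinates with simple indices are unchanged, so their moduli are at most $C_2\rho E_{k+1}<c_2E_{k+1}$. By (9), the next iteration also releases a multiple index.

Thus these iterations form the final part of the passage. If there are $l$ of them and $C_2\rho\le1/2$, then

$$C_2Lh\le(C_2\rho)^{2^l}\le2^{-2^l}.$$

Hence $l\le\log_2\log m+O(1)$.

*Iterations releasing a simple index.* During this initial part, $E_k$ is nonincreasing by Lemma 3.2(i). The same lemma shows that the iteration from $l$ to $l+1$ produces a coordinate of modulus at most $C_1(E_{l+1}^2+h)$.

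Let $k\ge1$ and consider the $n$ iterations with $l=k-1,\dots,k+n-2$. Each produces a coordinate of modulus at most $C_1(E_k^2+h)$. If their indices are distinct, this number bounds $E_{k+n-1}$. Otherwise some iteration $l$ releases a coordinate produced earlier in the group, and (9) gives $c_2E_l\le C_1(E_k^2+h)$. In either case,

$$E_{k+n-1}\le C_3(E_k^2+h).$$

Taking $L\ge2C_3$, we get $2C_3E_{k+n-1}\le(2C_3E_k)^2$ within the passage. If $2C_3\rho\le1/2$, this part therefore has at most $(n-1)\log_2\log m+O(1)$ iterations.

For $\zeta=\xi$ all indices are simple. A run starting in $B(\xi,\rho)$ stays there, and by Remark 4.1 it takes $O(1)$ iterations after entering $B(\xi,Lh)$. This proves (i).

For (ii), it remains to cover the run by $O(1)$ passages and $O(1)$ further iterations. Integrating $\partial_i\Phi=-G_i$ and using (3) and (4), we find that an iteration from $z$ to $z'$ satisfies

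$$\Phi^h(z)-\Phi^h(z')=2\Big|\int_{z_i}^{z_i'}|\omega_z|\,dt\Big|+O(h)\ge c\,|z_i'-z_i|^{n+1}-Ch .$$

The last inequality follows by scaling, since $\omega_z$ is monic of degree $n$. The values $\Phi^h$ are bounded and nonincreasing along the run. Hence, for fixed $\delta_0>0$ and large $m$, only boundedly many iterations move a node by $\delta_0$ or more.

Take $\rho$ so small that the balls $B(\zeta,2\rho)$ about the zeros of $G$ are disjoint. Outside the balls $B(\zeta,\rho)$, the norm of $G$ is bounded away from zero. By (8) and (4), an iteration starting there moves a node by at least a fixed $\delta_0$. So does an iteration between two different balls. Finally, only $O(1)$ vertices lie within distance $Lh$ of a zero. After removing these $O(1)$ iterates and iterations, the run consists of $O(1)$ passages. □

## 5 An Example of Slow Descent

The Lagrange polynomials are large when nodes are close together, and Rule P need not satisfy (8) there. We show that this can lengthen a run substantially.

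**Theorem 5.1** *Let $n=3$. For every large $m$ there are three initial nodes such that, for all data satisfying Assumption 2.1, Algorithm 2.1 with Rule P takes at least $\log m/(300\log\log m)$ iterations.*

*Proof* Put

$$\delta:=(\log\log m/\log m)^{1/2},\qquad N:=\lfloor\delta^{-2}/200\rfloor,\qquad s_k:=(-1)^k .$$

For large $m$, the number $\delta$ is small and $h\,\delta^{-5N}\le\delta^8$.

*Step 1: a continuous orbit.* Given $y_0,y_1$, define $y_{k+2}$ as the zero of

$$\gamma_k(y):=\int_{-1}^1\operatorname{sign}(t-y)\,|(t-y_k)(t-y_{k+1})|\,dt .$$

It depends continuously on $y_k,y_{k+1}$. Write

$$y_k=a_k+s_kd_k,\qquad y_{k+1}=a_k-s_kd_k,\qquad y_{k+2}=a_k+u_k .$$

Then

$$a_{k+1}-a_k=\tfrac12(y_{k+2}-y_k)=\tfrac12(u_k-s_kd_k),\qquad d_{k+1}-d_k=s_k(a_{k+1}-a_k). \tag{10}$$

For small $a_k$ and $d_k$, the equation $\gamma_k(y_{k+2})=0$ reads

$$W_k(u_k)=-a_k\big(1-d_k^2+a_k^2/3\big),\qquad W_k(u):=\int_0^u|v^2-d_k^2|\,dv. \tag{11}$$

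Fix $d_0=\delta$ and let $a_0$ vary in $J_0:=[-\delta^3,\delta^3]$. We construct closed intervals $J_0\supseteq\dots\supseteq J_N$ such that $|a_k|\le\delta^3$ on $J_k$, with the two values $\pm\delta^3$ taken at the endpoints.

Suppose that $J_0,\dots,J_k$ have been found. On $J_k$, (10) gives $|d_k-\delta|\le2k\delta^3\le\delta/100$. The function $W_k$ is odd and increasing, and

$$W_k(6d_k/5)<0.71\,d_k^3<3\delta^3/4 .$$

By (11), $u_k>6d_k/5$ at one endpoint of $J_k$ and $u_k<-6d_k/5$ at the other. By (10), $a_{k+1}>\delta^3$ at the first endpoint and $a_{k+1}<-\delta^3$ at the second. Continuity provides $J_{k+1}$.

Choose $a_0\in J_N$. For $k\le N-1$ we have $|u_k-s_kd_k|\le4\delta^3$. Since $W_k(d_k)=2d_k^3/3$, (11) yields

$$-s_ka_k=\tfrac23d_k^3+O(\delta^5)\ge\delta^3/2 .$$

Together with (10), this gives

$$2\delta^3\le|y_{k+2}-y_k|\le4\delta^3\quad(k\le N-2),\qquad |y_k-s_k\delta|\le\delta/50\quad(k\le N). \tag{12}$$

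*Step 2: passage to the mesh.* Let $\hat y_0,\hat y_1$ be mesh points nearest to $y_0,y_1$. Let $\hat y_{k+2}$ be the third node of any vertex minimizing $f$ among the interpolants at $\hat y_k,\hat y_{k+1}$.

Suppose that $k\le N-2$ and that $\hat y_k,\hat y_{k+1}$ are within $\varepsilon$ of $y_k,y_{k+1}$, where $h\le\varepsilon\le\delta^8$. By (4) and the Lipschitz dependence of the integrand on these two nodes, $|\gamma_k(\hat y_{k+2})|\le C\varepsilon$.

By (12), we have $|(t-y_k)(t-y_{k+1})|\ge\delta^4$ within distance $\delta^3$ of $y_{k+2}$. Hence

$$|\gamma_k(y)|\ge2\delta^4\min\{|y-y_{k+2}|,\delta^3\}.$$

It follows that $|\hat y_{k+2}-y_{k+2}|\le\delta^{-5}\varepsilon$. By induction,

$$|\hat y_k-y_k|\le h\,\delta^{-5k}\le\delta^8\qquad(k\le N). \tag{13}$$

*Step 3: the choice made by Rule P.* Let $k\le N-2$ and $z=(\hat y_k,\hat y_{k+1},\hat y_{k+2})$. Put

$$\Lambda_i:=h\sum_{t\in T}\operatorname{sign}(\omega_z(t))\,\ell_i(t).$$

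By Proposition 2.1, Rule P releases an index maximizing $|\Lambda_i|$, provided that this maximum exceeds $h$. The definition of $\hat y_{k+2}$ gives $|\Lambda_3|\le h$.

By (12) and (13), $\operatorname{sign}\omega_z(t)=\operatorname{sign}(t-z_2)$ outside an interval of length $O(\delta^3)$. The identities $\sum_i\ell_i=1$ and $\sum_iz_i\ell_i=t$ therefore give

$$\Lambda_1+\Lambda_2=-2z_2+O(\delta^3),\qquad z_1\Lambda_1+z_2\Lambda_2=1+O(\delta^2).$$

The first relation implies $0<s_k(\Lambda_1+\Lambda_2)\le3\delta$. The two together imply $(z_1-z_2)\Lambda_1=1+O(\delta^2)$, so $s_k\Lambda_1\ge1/(3\delta)$. Consequently

$$|\Lambda_1|>|\Lambda_2|>h\ge|\Lambda_3|,$$

and Rule P releases the node $\hat y_k$.

Thus every run starting at $(\hat y_0,\hat y_1,\hat y_2)$ generates a sequence as in Step 2 and takes at least $N-1$ iterations. For large $m$ this exceeds the stated bound. □

*Remark 5.1* The theorem applies to $g(t)=\exp(-t)$ with $n=3$, one of the problems in [3, Table 1]. The delay occurs far from the solution. For $g(t)=t^3$, for instance, $hf=1/2+o(1)$ at all the vertices in Step 3, while the minimum is $1/4+o(1)$.

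## 6 Concluding Remarks

Under Assumption 2.1, exact line searches along conforming directions need $(n-1+o(1))\log_2\log m$ iterations from almost every start near the solution, when the directions are chosen optimally. The choice made in [3] already attains this count. Far from the solution it can be improved, at least for $n=3$, by scaling the directions to unit length.

Growth this slow would be hard to detect in experiments. For $m=1000$ and $n=2,3,4,5$, the leading term is about $2.8$, $5.6$, $8.4$ and $11.2$, while [3, Table 1] reports $6$, $6$, $11$ and $12$ iterations for the Barrodale–Roberts algorithm. This comparison is only illustrative, since the starts differ and our lower order terms are not explicit.

Our bounds concern Algorithm 2.1. They do not count the iterations that a pattern search with a finite steplength spends adjusting that steplength. We leave open the exact worst case of Rule P, and whether the term $\log\log\log m$ in Theorem 4.1 can be replaced by a constant.
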